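# Cycles Matter: The Worst-Case Price of Minimal Intervention in Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Learning to Rank (ULTR) separates relevance from observation bias in click logs. Chen et al. (2024) showed that this is possible exactly when the *identifiability graph* of the log is connected. They repair a graph with $K$ components by $K-1$ document swaps along a minimum spanning tree. No repair uses fewer swaps, but each swap must be shown to users many times. We determine how many impressions this minimality can waste. We work in the high-accuracy limit, with known logged click probabilities and a prescribed set of admissible swaps.

We construct datasets, in which documents may change position but not context, where every repair with at most $K-1+s$ swaps needs $\Omega(\log\frac{K}{s+1})$ times the impressions of the best repair. This holds for both the largest pairwise variance and the expected largest error. For $s=0$ the bound is tight: given the swap variances, our polynomial-time *chained intervention* uses $K-1$ swaps and loses only $O(\log K)$ on every instance. For pairwise variance, it is also within a constant of the best $(K-1)$-swap repair of each instance, while the minimum spanning tree of the admissible swaps loses $\Theta(K)$ in the worst case.

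## 1. Introduction

Clicks are a cheap source of supervision for ranking, but they depend on how a document is displayed. ULTR accounts for this through the **examination hypothesis**:
$$P(\text{click}\mid x,t)=\underbrace{r(x)}_{\text{relevance}}\cdot\underbrace{o(t)}_{\text{observation}},$$
where $x$ is a ranking feature and $t$ is a bias factor, such as a position and a context.

Chen et al. (2024) characterized when a log determines $r$ up to scale. Their identifiability graph (IG) joins two bias factors whenever some feature occurs with both, and the condition is that this graph be connected. If it has $K$ components, their *node intervention* gives each candidate swap a variance cost and performs the $K-1$ swaps of a minimum spanning tree (MST).

Few swaps are attractive because interventions disturb users. However, a user is disturbed each time a swap is *shown*. In a tree, two components are compared along a single path, so errors add up and nothing averages them out.

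**Example 1.** A result page is a square grid of $K=4^b$ cells. Each document is always logged in the same cell and may be moved only to an adjacent one. Click probabilities are bounded away from 0 and 1. As $\varepsilon\to0$, using about $2K$ swaps, $O(K\log K/\varepsilon^2)$ impressions estimate every log relevance ratio with variance $\varepsilon^2$. Any $K-1$ swaps need $\Omega(K\log^2K/\varepsilon^2)$ impressions, however these are divided (Lemma A.3).

This leads to our question: *how efficient can a repair with the minimum number of swaps be?* We answer it up to constants for the leading $\varepsilon^{-2}$ term of the impression count, with the logged click probabilities known. Our contributions are as follows.

1. We prove that $K-1+s$ swaps can be $\Omega(\log\frac K{s+1})$ times less efficient than the best plan, when contexts cannot be swapped (§3).
2. We show that, under the same restriction, the MST loses $\Theta(K)$ in pairwise variance in the worst case (§4.1).
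3. We give a method with $K-1$ swaps that loses $O(\log K)$ for any admissible set and any given costs. We also determine, up to constants, the best pairwise variance attainable with $K-1$ swaps on each instance (§4.2).

## 2. Preliminaries

Let $r$ and $o$ take values in $(0,1)$. Let $V$ be the set of components of the IG, with $|V|=K\ge2$. Every feature and every bias factor belongs to exactly one component.

As in Theorem 1 of Chen et al., the click probabilities of logged pairs are known. Fix a positive exact fit $(r',o')$. That theorem, applied within each component $u$, gives a number $\theta_u$ with $r=e^{\theta_u}r'$ and $o=e^{-\theta_u}o'$ on $u$. Recovering relevance up to scale therefore means recovering all differences $\theta_u-\theta_v$.

A **swap** is a new pair $e=(x,t)$, with $x$ in a component $u$ and $t$ in another component $v$. Its click probability is $p_e=e^{\theta_u-\theta_v}r'(x)o'(t)$. After $m$ independent impressions, its log click rate estimates $\theta_u-\theta_v$ with asymptotic variance $c_e/m$, where
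$$c_e=1/p_e-1 .$$
The cost used by Chen et al. adds the same expression for a logged pair containing $x$. Our theorems hold with either cost.

The admissible swaps form a multigraph $H=(V,E)$, the **swap graph**, which we assume to be connected. Chen et al. note that contexts are unsuitable for swapping. Accordingly, we call a dataset **contextual** if its bias factors are (context, position) pairs and a feature may be moved only within contexts where it was logged.

**Lemma 1.** *Every connected graph with positive costs is the swap graph of a contextual dataset, up to doubling each edge and scaling all costs by one constant.*

*Proof.* Scale so that all $c_e>1$. Give each vertex $v$ a feature $x_v$ of relevance $1/2$. Make each edge $e=uv$ a context with two positions, both observed with probability $2/(1+c_e)$. Log $x_u$ in the first position and $x_v$ in the second. The bias factors logged with $x_v$ form one component. Context $e$ admits two swaps, and both join $u$ to $v$. Each has cost $c_e$, or $2c_e$ in the convention of Chen et al. ∎

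Neither doubling nor scaling affects the ratios studied below. Logarithms are natural, and $c_0,C$ denote positive universal constants that may change between statements.

## 3. The price of minimal intervention

A **plan** is a vector $w\in\mathbb R_{\ge0}^E$ whose support connects $V$. Swap $e$ receives the fraction $w_e/|w|$ of the impressions, where $|w|=\sum_ew_e$. The plan *uses* the swaps in its support. It is **minimal** if it uses $K-1$ of them, which then form a spanning tree.

Let $R_w(u,v)$ be the effective resistance when edge $e$ has resistance $c_e/w_e$. Let $(\eta_v)_{v\in V}$ be a centered Gaussian vector with $\mathbb E(\eta_u-\eta_v)^2=R_w(u,v)$, and put $\gamma(w)=\mathbb E\max_{u,v}(\eta_u-\eta_v)$.

Suppose the plan is run for $m\to\infty$ impressions. Weighted least squares on the log click rates estimates the differences $\theta_u-\theta_v$. Its errors, multiplied by $\sqrt{m/|w|}$, converge jointly to $\eta_u-\eta_v$.

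One impression of $e$ has Fisher information $1/c_e$ about $\log p_e$, so this limit is the efficient one. No estimator improves on it in the local asymptotic minimax sense (van der Vaart, 1998, Theorem 8.11). This motivates the two quantities in which our results are stated.

**Definition 1 (Impression cost).**
$$N_{\rm pair}(w)=|w|\max_{u,v}R_w(u,v),\qquad N_{\rm all}(w)=|w|\,\gamma(w)^2 .$$
We write $N^*_{\rm pair}$ and $N^*_{\rm all}$ for the infima over all plans.

In the limit, $N_{\rm pair}/\varepsilon^2$ impressions give each log relevance ratio variance at most $\varepsilon^2$. Likewise, $N_{\rm all}/\varepsilon^2$ impressions make the expected largest error $\varepsilon$. The standard bounds on a maximum of at most $K^2$ Gaussians give
$$\tfrac2\pi N_{\rm pair}(w)\le N_{\rm all}(w)\le4\log K\cdot N_{\rm pair}(w).\tag{1}$$

Our main result is proved in Appendix A.2.

**Theorem 1 (Main result: Price of minimal intervention).** *Let $K\ge2$, and let $N$ be either $N_{\rm pair}$ or $N_{\rm all}$.*

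*(a) For every integer $s\ge0$, there is a contextual dataset with $K$ components on which every plan using at most $K-1+s$ swaps satisfies*
$$N(w)\ge c_0\log\frac K{s+1}\cdot N^* .$$

*(b) Given any connected swap graph with positive costs, one can compute in polynomial time a minimal plan $\hat w$ with*
$$N(\hat w)\le C\log K\cdot N^* .$$

*The dataset in (a) and the plan in (b) each serve both criteria.*

**Remark 1.** For fixed $\delta>0$, the worst-case price remains $\Theta(\log K)$ even with $K^{1-\delta}$ extra swaps. A constant price requires $\Omega(K)$ extra swaps.

Known sparsification results show that $O(K)$ swaps also suffice. For positive semidefinite $n\times n$ matrices $A_e$ with sum $A$, there are weights $y_e\ge0$, only $O(n)$ of them nonzero, with $A\preceq\sum y_eA_e\preceq\frac32A$ (de Carli Silva et al., 2016). Take $A_e$ block diagonal, with the Laplacian of the single edge $e$ at conductance $w_e/c_e$ as one block and the scalar $w_e$ as the other. The plan $(y_ew_e)$ has weight at most $\frac32|w|$ and increases no resistance. By the Sudakov–Fernique inequality, it does not increase $\gamma$.

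## 4. Dealing with a minimal number of swaps

We first evaluate the MST and then construct the plan of Theorem 1(b).

### 4.1. Minimum spanning tree

We run node intervention on the admissible swaps and allow it the best division of impressions among its edges. The proof of the following is in Appendix A.3.

**Proposition 1 (Price of the MST).** *Every MST of a swap graph supports a plan with $N_{\rm pair}\le2(K-1)N^*_{\rm pair}$. For each $K\ge3$, there is a contextual dataset with a minimal plan $w'$ such that every plan $w$ supported on an MST satisfies*
$$N_{\rm pair}(w)\ge\frac{K-1}4N_{\rm pair}(w'),\qquad N_{\rm all}(w)\ge\frac{K-1}{8\pi\log K}N_{\rm all}(w').$$

**Remark 2.** The restriction on swaps matters. If every feature can be shown with every bias factor and $c_e=1/p_e-1$, then some MST is within a factor 6 of $N^*_{\rm pair}$ (Appendix A.3).

### 4.2. Chained intervention

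The MST ignores how many comparisons pass through each edge. We instead group the components at several scales, and give more impressions to links that serve larger groups.

Give edge $e$ the length $\ell_e=\sqrt{c_e}$. Let $d$ be the shortest-path metric, $\Delta$ the diameter of $V$, and $B(v,\tau)$ the closed ball in $V$. For a probability measure $\mu$ on $V$, define
$$I_\mu(v)=\int_0^\Delta\frac{d\tau}{\sqrt{\mu(B(v,\tau))}},\qquad M=\min_\mu\max_vI_\mu(v).$$
The function $I_\mu(v)$ is convex in $\mu$. **Chained intervention** has four steps.

1. **Choose a measure.** Find $\mu$ with $\min_v\mu_v\ge1/(2K)$ and $\max_vI_\mu(v)\le2M$. Let $k^*=\lceil\log_{16}(2K)\rceil$. For $0\le k\le k^*$, put
$$\rho_k(v)=\min\{\tau\ge0:\mu(B(v,\tau))\ge16^{-k}\}.$$
2. **Choose representatives.** For each $k$, scan $V$ in nondecreasing order of $\rho_k$, starting with $Z_k=\varnothing$. If some $z\in Z_k$ has $d(v,z)\le2\rho_k(v)$, set $\pi_k(v)=z$. Otherwise add $v$ to $Z_k$ and set $\pi_k(v)=v$. Then $Z_{k^*}=V$, and $Z_0$ is a single vertex, the root.
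3. **Assign impressions.** Start from $w=0$. For each $k<k^*$ and $z\in Z_{k+1}$, add $4^{-k}\ell_e$ to $w_e$ along a shortest path from $z$ to $\pi_k(z)$.
4. **Remove cycles.** Compute a shortest-path tree from the root with edge lengths $c_e/w_e$. Output the restriction $\hat w$ of $w$ to this tree.

Averaging an optimal measure with the uniform one increases $I_\mu$ by at most a factor $\sqrt2$. Step 1 therefore only requires solving a convex program to within a factor $\sqrt2$. The whole method runs in polynomial time. We analyze it in Appendix A.4.

**Theorem 2 (Cost of the best minimal plan).** *For every connected swap graph with positive costs:*

*(a) chained intervention outputs a minimal plan with $N_{\rm pair}(\hat w)\le CM^2$;*

*(b) every minimal plan has $N_{\rm pair}(w)\ge M^2/200$;*

*(c) every plan, with any number of swaps, has $N_{\rm all}(w)\ge c_0M^2$.*

**Remark 3.** By (a) and (b), the best minimal plan has pairwise cost $\Theta(M^2)$. Parts (a) and (c) give
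$$N_{\rm pair}(\hat w)\le CN^*_{\rm all},\tag{2}$$
with no logarithmic loss. If the costs are known only within a factor $\kappa$, these guarantees worsen by at most $\kappa^2$.

**Remark 4.** Inequality (2) also concerns random walks. With unit costs, $2|w|R_w(u,v)$ is the commute time of the walk with edge weights $w$ (Chandra et al., 1996). Its cover time is $\Theta(N_{\rm all}(w))$ (Ding et al., 2012). Hence every connected weighted graph has a reweighted spanning tree whose largest commute time is at most a constant times the cover time of the graph.

## 5. Related work

**Interventions in ULTR.** Randomized swaps are a standard way to measure position bias (Radlinski & Joachims, 2006; Joachims et al., 2017). Chen et al. (2024) reduced their number to $K-1$ and computed the variance of a single swap. They left error propagation through the graph as future work. Hager et al. (2025) extended the connectivity condition to additive two-tower models with overlapping features.

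**Design of measurement networks.** Effective resistance is known to govern estimation on a given graph (Hendrickx et al., 2019; Y. Chen et al., 2024). Ghosh et al. (2008) optimize edge weights without limiting their support.

The closest design work is Xu (2019). He proves that a shortest-path tree minimizes the largest eigenvalue of the covariance matrix. He also compares the MST with optimal designs numerically and gives a heuristic for limiting the number of edges. Olesker-Taylor & Zanetti (2021) use weighted breadth-first trees for the related spectral-gap objective. Sparsification, as in Remark 1, needs a constant multiple of $K$ edges. We know of no earlier tight bound on the gap between trees and general designs for either of our criteria.

**Channel networks and majorizing measures.** The sum $\sum_e\ell_e\sqrt{\lambda_e}$ in Lemma A.1 is the energy of a channel network. Balister et al. (2018) determined its minimum order on lattices. The single-root case of Lemma A.3(ii) is essentially their planar lower bound.

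The quantity $M$ is a majorizing-measure functional of the kind studied by Talagrand (1990) and Bednorz (2006). Testing a measure against itself, as in Lemma A.2, goes back to Fernique. Borst et al. (2021) treat such functionals as convex programs and round them to chaining trees. Step 2 of our method is the greedy rule of Mettu & Plaxton (2003), and step 3 follows the layered aggregation of Guha et al. (2001). Our main new ingredient is Theorem 2(c), which bounds $M$ in terms of an arbitrary plan with cycles.

## 6. Conclusions

With restricted swaps and in the high-accuracy limit, the worst-case pairwise overhead of node intervention can be reduced from $\Theta(K)$ to $\Theta(\log K)$ without adding a swap. No choice of $K-1$ swaps does better, and constant overhead requires linearly many more.

**Limitations and future work.** (1) The results are theoretical and concern the limiting constants of Definition 1. Noise in the original log is not modeled. (2) We do not know whether Theorem 1(a) is tight when $s=K^{1-o(1)}$ and $s=o(K)$. (3) The constants are not optimized.

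# Appendix

## A. Theoretical results

### A.1. Tools

We use two classical facts about Gaussian vectors (Talagrand, 2014, §2.4), stated here for $\eta$.

- **Sudakov minoration.** If $m$ vertices have pairwise resistance at least $\sigma^2$, then $\gamma(w)\ge c_0\sigma\sqrt{\log m}$.
- **Majorizing measure theorem.** For a universal $L$, there are nonempty sets $Y_j\subseteq V$ with $|Y_j|\le2^{2^j}$ such that, for every $v$,
$$\sum_{j\ge0}2^{j/2}\min_{z\in Y_j}\sqrt{R_w(v,z)}\le L\gamma(w).\tag{3}$$

Dirichlet's principle gives, for every $f:V\to\mathbb R$,
$$(f(u)-f(v))^2\le R_w(u,v)\,\mathcal E_w(f),\qquad\mathcal E_w(f)=\sum_{e=aa'}\frac{w_e}{c_e}(f(a)-f(a'))^2.\tag{4}$$
Distance functions have energy at most $|w|$, so
$$\Delta^2\le N_{\rm pair}(w).\tag{5}$$

We view each edge as a segment of length $\ell_e$, and extend $d$ to the points of these segments. For a probability measure $\mu$ on $V$, write
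$$m_v(\tau)=\mu(B(v,2\tau)),\qquad\text{so that}\qquad I_\mu(v)=2\int_0^{\Delta/2}m_v(\tau)^{-1/2}\,d\tau .$$
For any vertex $v$ and any point $z$, the triangle inequality gives
$$m_v(\tau)\ge\mu\{u:d(u,z)\le\tau\}\qquad\text{whenever }\tau\ge d(v,z).\tag{6}$$
Sums weighted by $\mu$ run over its support.

**Lemma A.1 (Forests).** *Let $F$ be a spanning forest of $H$ with one root in each tree, and let $S$ be the set of roots. Give its edges weights $w_e>0$ of total $W$. Let $h(v)$ be the sum of $c_e/w_e$ along the path from $v$ to its root. For every $\mu$,*
$$\sum_v\mu_v\int_0^{d(v,S)}m_v(\tau)^{-1/2}\,d\tau\le2\sqrt{W\max_vh(v)} .$$

*Proof.* Let $V_e$ be the set of vertices whose path uses $e$, and put $\lambda_e=\mu(V_e)$. The path from $v$ has length at least $d(v,S)$. Its point $z$ at arc length $\tau$ has $d(v,z)\le\tau$. Since $m_v$ is nondecreasing, the left side is at most
$$\sum_{e\in F}\int_e\ \sum_{v\in V_e}\frac{\mu_v}{\sqrt{m_v(d(v,z))}}\ dz .$$

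Fix $z\in e$. Order the vertices of $V_e$ of positive mass by distance from $z$, and let $a_i$ be the mass of the first $i$. By (6), the inner sum is at most
$$\sum_i\frac{a_i-a_{i-1}}{\sqrt{a_i}}\le2\sqrt{\lambda_e}.$$
Finally, Cauchy–Schwarz gives
$$\Big(\sum_e\ell_e\sqrt{\lambda_e}\Big)^2\le W\sum_e\lambda_e\frac{c_e}{w_e}=W\sum_v\mu_vh(v).\qquad∎$$

**Lemma A.2 (From half of the vertices to all).** *If every probability measure $\mu$ satisfies $\mu\{v:I_\mu(v)\le A\}\ge\frac12$, then $M\le\sqrt2A$.*

*Proof.* Call $U\subseteq V$ feasible if some probability measure $\mu^U$ has $I_{\mu^U}\le A$ on $U$. By hypothesis, every $\mu$ gives mass at least $\frac12$ to some feasible set. By the minimax theorem for finite games, there is a distribution $(\alpha_U)$ on feasible sets with $\sum_{U\ni v}\alpha_U\ge\frac12$ for every $v$.

Put $\mu=\sum_U\alpha_U\mu^U$ and fix $v$. Then $\mu\ge\frac12\nu$ for a convex combination $\nu$ of the measures $\mu^U$ with $v\in U$. Convexity gives $I_\nu(v)\le A$, so $I_\mu(v)\le\sqrt2A$. ∎

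### A.2. Proof for Theorem 1

Part (b) follows from Theorem 2 through (1) and (2):
$$N_{\rm pair}(\hat w)\le CN^*_{\rm all}\le4C\log K\cdot N^*_{\rm pair},$$
$$N_{\rm all}(\hat w)\le4\log K\cdot N_{\rm pair}(\hat w)\le4C\log K\cdot N^*_{\rm all}.$$

For part (a), we begin with a single grid.

**Lemma A.3 (Grids).** *Let $H$ be the square grid with $n=4^b$ vertices and unit costs.*

*(i) The plan $w\equiv1$ has $|w|<2n$ and $\max R_w\le32b$.*

*(ii) Suppose $n\ge18^4$, $w$ is minimal, and $S\subseteq V$ has $1\le|S|\le\sqrt n$. Then some vertex $v$ satisfies*
$$\min_{z\in S}R_w(v,z)\ge\frac{n\log^2n}{2^{14}|w|}.$$

*Proof.* (i) Let $\{v\}=Q_0\subset\dots\subset Q_b=V$ be the dyadic squares containing $v$, where $Q_j$ has side $2^j$. Move the uniform distribution on $Q_{j-1}$ to the uniform distribution on $Q_j$, by translating half of the mass horizontally and then half vertically. This sends at most $2^{-j}$ through each edge of $Q_j$, and nothing through other edges.

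The sum of these flows goes from $v$ to the uniform distribution on $V$. At most $2\cdot4^j$ edges first appear in $Q_j$, and each carries at most $2\cdot2^{-j}$ in total. The energy is thus at most $8b$. The difference of the flows for $u$ and $v$ is a unit flow from $u$ to $v$ of energy at most $32b$. Thomson's principle gives the claim.

(ii) Within the tree of $w$, take a shortest-path forest from $S$ with edge lengths $1/w_e$. Then $h(v)=\min_{z\in S}R_w(v,z)$. Let $\mu$ be uniform, so that $m_v(\tau)\le(4\tau+1)^2/n$.

At most $\sqrt n\,(2n^{1/8}+1)^2\le9n^{3/4}\le n/2$ vertices lie within distance $n^{1/8}$ of $S$. For every other vertex,
$$\int_0^{d(v,S)}m_v(\tau)^{-1/2}d\tau\ge\int_0^{n^{1/8}}\frac{\sqrt n}{4\tau+1}\,d\tau\ge\frac{\sqrt n\log n}{32}.$$
Lemma A.1 gives $\sqrt n\log n/64\le2\sqrt{|w|\max h}$. ∎

**Step 1: the dataset.** If $K/(s+1)\le8\cdot18^4$, the claim holds on any dataset for small $c_0$, because $N(w)\ge N^*$. Otherwise put $q=2(s+1)$, and let $n=4^b$ be the largest power of 4 with $qn\le K-1$. Then
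$$4qn\ge K,\qquad n\ge18^4,\qquad\log n\ge\tfrac12\log\tfrac K{s+1}.$$

Take $q$ disjoint grids with $n$ vertices each. Join one corner of each to a common hub, and attach $K-1-qn$ leaves to the hub. Give all edges unit cost. Lemma 1 realizes this graph by a contextual dataset.

**Step 2: a good plan.** The plan $w\equiv1$ has weight at most $2K$. By Lemma A.3(i), its resistances are at most $64b+2$. With (1), this gives
$$N^*_{\rm pair}\le CK\log n,\qquad N^*_{\rm all}\le CK\log n\log K.\tag{7}$$

**Step 3: plans with few swaps.** Let $w$ use at most $K-1+s$ swaps, and scale it so that $|w|=1$. Each grid is attached by a bridge. The support of $w$ is therefore connected within each grid, and resistances within a grid depend only on its own edges.

At most $s$ grids contain a cycle of the support, and fewer than $q/4$ have weight above $4/q$. So at least $q/4$ grids carry a spanning tree of weight at most $4/q$.

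In each such grid, start with $S$ consisting of the attached corner. Apply Lemma A.3(ii) $\sqrt n$ times, adding the resulting vertex to $S$ each time. The added vertices have resistance at least
$$\frac{qn\log^2n}{2^{16}}\ge\sigma^2:=\frac{K\log^2n}{2^{18}}$$
to one another and to the corner. By the series law, the same bound holds between added vertices of different grids.

We have found at least $q\sqrt n/4\ge\sqrt K/8\ge K^{1/4}$ vertices with pairwise resistance at least $\sigma^2$. Using Sudakov minoration for the second bound, we obtain
$$N_{\rm pair}(w)\ge c_0K\log^2n,\qquad N_{\rm all}(w)\ge c_0K\log^2n\log K .$$
Dividing by (7) proves (a). ∎

### A.3. Proof for Proposition 1 and Remark 2

**Upper bound.** Let $T$ be an MST, with total cost $c(T)$. Let $g(a)$ be the number of components formed by the edges of cost at most $a$. Kruskal's algorithm shows that $c(T)=\int_0^\infty(g(a)-1)\,da$.

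Scale any plan so that $\max R_w=1$. Applying (4) to indicator functions shows that every cut has conductance at least 1. When $g(a)\ge2$, the edges of cost above $a$ therefore have total conductance at least $g(a)/2$. Hence
$$N_{\rm pair}(w)=|w|=\int_0^\infty\sum_{e:\,c_e>a}\frac{w_e}{c_e}\,da\ge\frac{c(T)}2.\tag{8}$$
The plan $w_e=c_e$ on $T$ has weight $c(T)$ and resistances at most $K-1$. This proves the upper bound.

**Lower bound.** Take a path $v_0,\dots,v_{K-1}$ with edges of cost 1. Add edges $v_0v_i$ of cost 2 for all $i\ge2$, and apply Lemma 1. The MST is the path, and any plan on it has
$$N_{\rm pair}(w)=\sum_ew_e\sum_e\frac1{w_e}\ge(K-1)^2.$$
The star at $v_0$ with $w'_e=c_e$ has $N_{\rm pair}(w')\le4(K-1)$. The bound for $N_{\rm all}$ follows from (1). ∎

**Unrestricted swaps.** Let $u^*$ contain a most relevant feature, and let $v^*$ contain a most observed bias factor. Every other component has a cheapest incident swap that ends at $u^*$ or $v^*$. If $u^*\ne v^*$, a globally cheapest swap joins them.

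These swaps form a tree $T$. When it is rooted at $v^*$, each vertex reaches its parent by a cheapest incident edge, so $T$ is an MST. Its paths have at most three edges. By (8), the plan $w_e=c_e$ on $T$ has $N_{\rm pair}\le3c(T)\le6N^*_{\rm pair}$. ∎

### A.4. Proof for Theorem 2

**Part (a).** Each $\rho_k$ is 1-Lipschitz in $d$, and $\rho_{k+1}\le\rho_k\le\Delta$. Put $\Phi(v)=\sum_k4^k\rho_k(v)$. We have $\tau<\rho_k(v)$ exactly when $4^k<\mu(B(v,\tau))^{-1/2}$. Summing the geometric series and integrating over $\tau$ gives
$$\Phi(v)\le\tfrac43I_\mu(v)\le\tfrac83M.$$

*Step 1: total weight.* The balls $B(z,\rho_k(z))$ with $z\in Z_k$ are disjoint. Indeed, if $z'$ was added before $z$, then $d(z,z')>2\rho_k(z)\ge\rho_k(z)+\rho_k(z')$.

Moreover, every $v\in B(z,\rho_k(z))$ satisfies $\rho_k(z)\le2\rho_k(v)$. Otherwise $v$ would be scanned before $z$, and
$$d(z,\pi_k(v))\le\rho_k(z)+2\rho_k(v)<2\rho_k(z),$$
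so $z$ would not have been added.

For $z\in Z_{k+1}$ and $v\in B(z,\rho_{k+1}(z))$, it follows that
$$\rho_k(z)\le\rho_k(v)+\rho_{k+1}(z)\le3\rho_k(v).$$
These balls are disjoint and each has mass at least $16^{-k-1}$. Therefore
$$|\hat w|\le\sum_{k<k^*}4^{-k}\sum_{z\in Z_{k+1}}2\rho_k(z)\le\sum_{k<k^*}6\cdot4^{-k}16^{k+1}\sum_v\mu_v\rho_k(v)\le96\max_v\Phi(v).$$

*Step 2: resistance.* Fix $v$. Put $z_{k^*}=v$, $z_k=\pi_k(z_{k+1})$ and $\delta_k=d(v,z_k)$. Then
$$d(z_{k+1},z_k)\le2\rho_k(z_{k+1})\le2\rho_k(v)+2\delta_{k+1},$$
and so $\delta_k\le2\rho_k(v)+3\delta_{k+1}$. Since $\delta_{k^*}=0$, the sum $X=\sum_k4^k\delta_k$ satisfies $X\le2\Phi(v)+\frac34X$. Thus $X\le8\Phi(v)$.

Each edge of the chosen path from $z_{k+1}$ to $z_k$ has $c_e/w_e\le4^k\ell_e$. Hence $v$ is joined to the root by a walk of total resistance at most
$$\sum_{k<k^*}4^kd(z_{k+1},z_k)\le2\Phi(v)+\tfrac12X\le6\Phi(v).$$
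The shortest-path tree therefore spans $V$ and has $\max R_{\hat w}\le12\max\Phi$. With Step 1, this gives $N_{\rm pair}(\hat w)\le1152(\max\Phi)^2\le8192M^2$.

**Part (b).** Let $w$ be minimal, and write $N=N_{\rm pair}(w)$. Root its tree at any vertex $z$, and fix any $\mu$. We split $\sum_v\mu_v\int_0^{\Delta/2}m_v^{-1/2}d\tau$ at $\tau=d(v,z)$.

By Lemma A.1, the radii $\tau<d(v,z)$ contribute at most $2\sqrt N$. By (6), the remaining radii contribute at most $\int_0^{\Delta/2}\sqrt{\mu(B(z,\tau))}\,d\tau\le\Delta/2$. Using (5), we get
$$\sum_v\mu_vI_\mu(v)\le4\sqrt N+\Delta\le5\sqrt N.$$
By Markov's inequality, $\mu\{v:I_\mu(v)\le10\sqrt N\}\ge\frac12$. Lemma A.2 gives $M^2\le200N$.

**Part (c).** Let $w$ be any plan, scaled so that $|w|=1$, and fix any $\mu$. We show that $I_\mu(v)\le C\gamma(w)$ on a set of $\mu$-mass at least $\frac12$.

Spread each weight $w_e$ uniformly along its segment. Let $W_v(\tau)$ be the weight within distance $\tau$ of $v$. Only finitely many points lie at any given distance from $v$, so $W_v$ increases continuously from 0 to 1.

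*Step 1: discard vertices with too much weight nearby.* Call $v$ *crowded* if $W_v(\tau_v)>4m_v(\tau_v)$ for some $\tau_v>0$, and fix one such radius for each crowded vertex. Scan these vertices in nonincreasing order of $\tau_v$. Keep $v$ if $d(v,z)>\tau_v+\tau_z$ for every previously kept $z$.

The $\tau_z$-neighborhoods of the kept vertices are disjoint. Every crowded vertex lies in $B(z,2\tau_z)$ for some kept $z$. Hence
$$\mu(\text{crowded})\le\sum_{z\text{ kept}}m_z(\tau_z)\le\tfrac14\sum_{z\text{ kept}}W_z(\tau_z)\le\tfrac14 .$$

*Step 2: discard vertices near the sets $Y_j$.* Take the sets from (3), and put $\epsilon_j=16^{-2^j}$. Call $v$ *close* if $m_v(d(v,z))\le\epsilon_j$ for some $j\ge0$ and $z\in Y_j$.

For fixed $j$ and $z$, apply (6) to the farthest vertex from $z$ with this property. It shows that all such vertices together have mass at most $\epsilon_j$. Hence
$$\mu(\text{close})\le\sum_{j\ge0}2^{2^j}16^{-2^j}<\tfrac14 .$$

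*Step 3: bound $I_\mu$ at the remaining vertices.* Let $v$ have positive mass and be neither crowded nor close. Define
$$P_j=\{\tau\ge0:\epsilon_{j+1}<m_v(\tau)\le\epsilon_j\},\qquad\varphi_j=m_v^{-1/2}\mathbf 1_{P_j},\qquad A_j=\int_0^\infty\varphi_j .$$
Consider the test function $f_j(y)=\int_0^{d(v,y)}\varphi_j$. It vanishes at $v$. Since $v$ is not close, $P_j\subseteq[0,d(v,z))$ for every $z\in Y_j$. Thus $f_j=A_j$ on $Y_j$.

Along an edge $e=aa'$, the function $d(v,\cdot)$ is piecewise linear with slopes $\pm1$. By Cauchy–Schwarz,
$$\frac{w_e}{c_e}(f_j(a)-f_j(a'))^2\le\frac{w_e}{\ell_e}\int_e\varphi_j(d(v,y))^2\,dy .$$
Since $v$ is not crowded, $m_v\ge\max(\epsilon_{j+1},W_v/4)$ on $P_j$. Summing over the edges and substituting $\xi=W_v(\tau)$ gives
$$\mathcal E_w(f_j)\le\int_{P_j}\frac{dW_v(\tau)}{m_v(\tau)}\le\int_0^1\frac{d\xi}{\max(\epsilon_{j+1},\xi/4)}=4+4\log\frac1{4\epsilon_{j+1}}\le25\cdot2^j .$$

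By (4), $A_j\le5\cdot2^{j/2}\min_{z\in Y_j}\sqrt{R_w(v,z)}$. By (3), $\sum_jA_j\le5L\gamma(w)$.

Because $m_v\ge\mu_v>0$, every radius outside the sets $P_j$ has $m_v>\epsilon_0=1/16$. Therefore
$$I_\mu(v)\le2\Big(\sum_jA_j+4\cdot\frac\Delta2\Big)\le10L\gamma(w)+4\Delta\le(10L+6)\,\gamma(w),$$
where the last step uses (1) and (5).

This holds on a set of $\mu$-mass at least $\frac12$, for every $\mu$. Lemma A.2 now gives $M^2\le2(10L+6)^2N_{\rm all}(w)$. ∎
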